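# A penalized two-pass regression to estimate time-varying risk premia at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely a two-pass regression can estimate the risk premia parameter $\nu$ from $n$ stocks and $T$ dates, when the loadings of each stock depend on $s$ unknown characteristics out of $q$. Bakalli, Guerrier and Scaillet (2023) prove consistency for fixed $q$. We keep their no-arbitrage groups, modify the second pass, and allow $q\gg T$. Let $L$ be of order $\log(nqT)$. Given a parametric model for the conditional variance of the factors, our estimator has error of order $(nT)^{-1/2}+sL/T^{3/2}$. It is asymptotically normal at rate $\sqrt{nT}$, with no bias and with feasible standard errors, when $\sqrt n\,sL=o(T)$. With two or more factors, no estimator has a better rate. This holds up to constants when $q\ge (nT)^{1+\gamma}$, and up to logarithms in a regime that starts at $q=2T$. The rate is unattainable if factor volatility is left unrestricted.

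## 1 Introduction

In a large economy without arbitrage, expected excess returns are products of factor loadings and risk premia. Since Black, Jensen and Scholes (1972) and Fama and MacBeth (1973), the premia are usually estimated in two passes, and Shanken (1992) quantifies the effect of first-pass errors for constant loadings. Gagliardini, Ossola and Scaillet (2016), henceforth GOS, treat time-varying loadings in large unbalanced panels. Their second pass estimates a vector $\nu$, which measures the gap between the risk premia and the conditional means of the factors. With a fixed number $d$ of regressors and a least squares first pass, they obtain $\sqrt{nT}$-asymptotic normality after a bias correction, for $n=O(T^{\bar\gamma})$ with $\bar\gamma<3$.

In practice $d$ is large, and covariates must be selected stock by stock (Chaieb, Langlois and Scaillet, 2021). Bakalli, Guerrier and Scaillet (2023), henceforth BGS, do so with an Overlap Group-LASSO (OGL) whose groups respect the no-arbitrage restrictions. Their main result, Proposition 1, states that $\|\hat\nu-\nu\|=o_p(1)$. It requires fixed $d$, polynomial growth of $n$, uniqueness of a latent decomposition, and a sub-Gaussian maximal inequality assumed directly on the first-pass estimates. It states no rate and no limit law.

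Our goal is the optimal rate and a limit law, without those four requirements. Let each stock load on at most $s$ characteristics, and put $L=\log(ndT)$. For $s^2L=o(T)$, and with a parametric model for factor volatility, we construct an estimator such that
$$
\|\hat\nu-\nu\|=O_p\Big(\frac1{\sqrt{nT}}+\frac{sL}{T^{3/2}}\Big), \tag{1}
$$
and we prove a matching lower bound. When the second term is negligible, the estimator is asymptotically normal and centered at $\nu$. Characteristics may depend on past returns and may be arbitrarily dependent across stocks. Errors need four moments. Non-zero coefficients may be arbitrarily small, so the first pass need not select the right model. The second term in (1) does not decrease with $n$, because all stocks face the same factor realizations.

The closest results on inference after penalization concern the debiased LASSO (Zhang and Zhang, 2014; van de Geer et al., 2014), extended to predetermined regressors by Deshpande, Javanmard and Mehrabi (2019). Its remainder is of order $s\log d/T$. Averaging $n$ such estimates, as in Lee et al. (2017) and Battey et al. (2018), therefore calls for $n=o(T/(s\log d)^2)$. We need only $n=o(T^2/(sL)^2)$. The difference matters because equity panels have many more stocks than dates. Higher-order orthogonal moments (Mackey, Syrgkanis and Zadik, 2018) also reduce the remainder. Bonhomme, Jochmans and Weidner (2024) use them in likelihood models with individual parameters of bounded dimension, and Chetverikov, Sørensen and Tsyvinski (2026) use them in a single sparse regression with i.i.d. data. Neither setting covers ours.

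Our estimator is built from known tools. We form portfolios from earlier data and estimate their loadings again, an idea that goes back to Black et al. (1972); see also the sample splitting of Anatolyev and Mikusheva (2022). We track those loadings with the $p$-norm algorithm of online learning (Gentile, 2003; Kivinen, Warmuth and Hassibi, 2006). We then use an orthogonal moment in the sense of Chernozhukov et al. (2018), based on the discount factor of Hansen and Jagannathan (1991). The contribution is to show that this combination attains (1), and that (1) cannot be improved.

Section 2 sets up the model. Section 3 defines the two passes and states the upper bounds. Section 4 states the lower bounds, and Section 5 concludes. Appendix A contains the regularity conditions, and Appendices B to E contain the proofs.

## 2 Model specification

We use the model of BGS, conditionally on the sampled assets, so that individual coefficients are non-random. The excess return of stock $i=1,\dots,n$ at date $t=1,\dots,T$ is
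$$
R_{i,t}=a_{i,t}+b_{i,t}^\top f_t+\varepsilon_{i,t},\qquad a_{i,t}=b_{i,t}^\top\nu_t,\qquad \nu_t=\lambda_t-\mathbb E[f_t|\mathcal F_{t-1}]. \tag{2}
$$
Here $f_t\in\mathbb R^K$ are the factors, $\lambda_t$ are the risk premia, and the middle equality is the no-arbitrage restriction. The common instruments $Z_{t-1}\in\mathbb R^p$, the characteristics $Z_{i,t-1}\in\mathbb R^q$, and the indicator $I_{i,t}$ that $R_{i,t}$ is observed are $\mathcal F_{t-1}$-measurable. The variables $f_t$ and $\varepsilon_{i,t}$ are $\mathcal F_t$-measurable.

The dimensions $K$ and $p$ are fixed. The Data Generating Process (DGP) may otherwise change with $T$, and $n,T\to\infty$. Throughout, $M\ge1$ is a fixed constant. We write $\tilde Z_{t-1}=(1,Z_{t-1}^\top)^\top$, $\tilde f_t=(1,f_t^\top)^\top$ and $\Sigma_t=\mathrm{Var}[f_t|\mathcal F_{t-1}]$.

**Assumption A.1** (Sparse loadings). *We have $b_{i,t}=A_i+B_iZ_{t-1}+C_iZ_{i,t-1}$, where each $C_i$ has at most $s\ge1$ non-zero columns.*

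**Assumption A.2** (Risk premia). *We have $\lambda_t=\Lambda\tilde Z_{t-1}$ and $\mathbb E[f_t|\mathcal F_{t-1}]=F\tilde Z_{t-1}$.*

**Assumption A.3** (Errors). *Given $(\mathcal F_{t-1},f_t)$, each $\varepsilon_{i,t}$ has mean zero and fourth moment at most $M$, and the variance matrix of $(\varepsilon_{1,t},\dots,\varepsilon_{n,t})$ has largest eigenvalue at most $M$.*

The parameter of interest is $\nu=\mathrm{vec}[\Lambda^\top-F^\top]$. With $\mathcal Z_t=I_K\otimes\tilde Z_{t-1}^\top$, we have $\nu_t=\mathcal Z_t\nu$.

Let $X_t$ be the matrix $\tilde Z_{t-1}\tilde Z_{t-1}^\top$ with its off-diagonal entries doubled. As in BGS, (2) becomes the regression $R_{i,t}=\beta_i^\top x_{i,t}+\varepsilon_{i,t}$, where
$$
x_{i,t}=\big(\mathrm{vech}[X_t]^\top,\ \tilde Z_{t-1}^\top\otimes Z_{i,t-1}^\top,\ f_t^\top\otimes\tilde Z_{t-1}^\top,\ f_t^\top\otimes Z_{i,t-1}^\top\big)^\top\in\mathbb R^d .
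$$
These regressors are affine in $f_t$. Collecting their coefficients defines an observed, $\mathcal F_{t-1}$-measurable matrix $W_{i,t}\in\mathbb R^{d\times(K+1)}$ such that
$$
x_{i,t}=W_{i,t}\tilde f_t,\qquad \beta_i^\top W_{i,t}=(a_{i,t},b_{i,t}^\top).
$$

## 3 Estimation and selection

### 3.1 First-pass regression

Let $\mathcal T_i$ consist of the first $T_0$ dates at which stock $i$ is observed. We say that its window is complete if there are $T_0$ such dates. The later observations, flagged by
$$
J_{i,t}=I_{i,t}\mathbf 1\Big\{\sum_{t'<t}I_{i,t'}\ge T_0\Big\},
$$
enter the second pass.

**Assumption A.4** (Dimensions). *With $L=\log(ndT)$, we have $T_0\le T/2$ and $s^2L=o(T_0)$.*

We use the four types of groups of BGS:

- an unpenalized group $g_1$, made of the constant and $f_t$;
- a singleton for each off-diagonal entry of $X_t$;
- the pairs $\{Z_{t-1,l}^2,\ Z_{t-1,l}f_{t,k}\}$;
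- the sets $\{Z_{i,t-1,j}\tilde Z_{t-1},\ Z_{i,t-1,j}f_{t,k}\}$.

The OGL penalty $\Omega(\beta)$ of Jacob, Obozinski and Vert (2009) is the minimum of $\sum_{g\ne g_1}\|v_g\|$ over the decompositions $\beta=\sum_gv_g$ with $v_g$ supported in $g$. We take a measurable solution
$$
\hat\beta_i\in\operatorname*{argmin}_{\beta}\ \frac1{T_0}\sum_{t\in\mathcal T_i}(R_{i,t}-\beta^\top x_{i,t})^2+2\delta\,\Omega(\beta),\qquad\delta=c_\delta\sqrt{L/T_0}.
$$
The trimming indicator $\mathbf 1_i^\chi$ equals one if the window is complete and $T_0^{-1}\sum_{t\in\mathcal T_i}R_{i,t}^2\le\chi$, and zero otherwise. We fix $\chi$, and then $c_\delta$, as large enough constants depending only on $M$, $K$ and $p$.

**Lemma 1** (Uniform rate for $\hat\beta_i$). *Under Assumptions A.1 to A.4, B.1 and B.2, there is a constant $C_1$ such that, with probability tending to one,*
$$
\max_i\mathbf 1_i^\chi\|\hat\beta_i-\beta_i\|_1\le C_1s\sqrt{L/T_0}.
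$$
*For each $i$, the probability that the window is complete and $\mathbf 1_i^\chi=0$ is at most $M/T_0$.*

Lemma 1 takes the place of the maximal inequality that BGS assume (their Assumption B.5).

### 3.2 Second-pass regression

Let $\hat b_{i,t}$ be the last $K$ entries of $W_{i,t}^\top\hat\beta_i$. The weights $w_{i,t}=J_{i,t}\mathbf 1_i^\chi\hat b_{i,t}$ are $\mathcal F_{t-1}$-measurable. They define $K$ portfolios with returns $r_t=n^{-1}\sum_iw_{i,t}R_{i,t}$. We have
$$
r_t=\Gamma_t\tilde f_t+\xi_t,\qquad \Gamma_t=[\alpha_t\,|\,G_t]=\frac1n\sum_iw_{i,t}(a_{i,t},b_{i,t}^\top),\qquad\xi_t=\frac1n\sum_iw_{i,t}\varepsilon_{i,t}.
$$
The no-arbitrage restriction gives $\alpha_t=G_t\mathcal Z_t\nu$.

Plugging $\hat\beta_i$ into $\Gamma_t$ leaves a shrinkage bias that need not average out over stocks. We correct it recursively. Let $\Phi_{t,k}\in\mathbb R^{nd\times(K+1)}$ stack the matrices $w_{i,t,k}W_{i,t}$ over $i$. Let $\Pi(S)=\frac12\|S\|_{2L}^2$, where $\|\cdot\|_{2L}$ is the $\ell_{2L}$-norm on $\mathbb R^{nd}$. Choose a step size $\eta>0$ and start from $S_{0,k}=0$. For $k=1,\dots,K$, define row $k$ of $\tilde\Gamma_t=[\tilde\alpha_t\,|\,\tilde G_t]$ by
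$$
\begin{aligned}
\tilde\Gamma_{t,k}&=\frac1n\sum_iw_{i,t,k}\hat\beta_i^\top W_{i,t}+\frac\eta L\nabla\Pi(S_{t-1,k})^\top\Phi_{t,k},\\
\hat\xi_{t,k}&=r_{t,k}-\tilde\Gamma_{t,k}\tilde f_t,\qquad S_{t,k}=S_{t-1,k}+\hat\xi_{t,k}\,\Phi_{t,k}\tilde f_t .
\end{aligned} \tag{3}
$$
Each date costs $O(nd)$ operations, and $\tilde\Gamma_t$ is $\mathcal F_{t-1}$-measurable. Put
$$
\kappa=\frac{sL}{\sqrt{T_0T}},\qquad\omega^2=\frac{\kappa^2}{\eta}+\frac\eta n .
$$

**Lemma 2** (Portfolio loadings). *Under the assumptions of Lemma 1, there is $\eta_0>0$, depending only on $M$, such that for $\eta\in(0,\eta_0]$,*
$$
\frac1T\sum_t\|\tilde\Gamma_t-\Gamma_t\|^2=O_p(\omega^2).
$$

For $T_0$ of order $T$ and large $n$, the error is thus $sL/T$. This is the square of the usual rate $\sqrt{sL/T}$ for a single stock. We gain a further factor $T^{-1/2}$ by making this error multiply a martingale difference. For that, we need a working model of factor volatility.

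**Assumption A.5** (Working volatility model). *We observe $\mathcal F_{t-1}$-measurable symmetric matrices $\bar\Sigma_t(\phi)$, with $\phi$ of fixed dimension. We have an estimator $\hat\phi=\phi_0+O_p(T^{-1/2})$, with $\phi_0$ non-random. For $\|\phi-\phi_0\|\le1/M$, we have $\bar\Sigma_t(\phi)\succeq I_K/M$, and $\bar\Sigma_t$ and its first two derivatives are bounded by $M$. For some $\rho\in[0,1]$,*
$$
\frac1T\sum_t\mathbb E\|\Sigma_t-\bar\Sigma_t(\phi_0)\|^2\le M\rho^2 .
$$

A correctly specified model has $\rho=0$. With $\rho=1$, the assumption adds nothing to B.1, since we can take $\bar\Sigma_t=I_K$ and enlarge $M$.

Define the discount factor
$$
m_t(\nu,F,\phi)=1-(\mathcal Z_t\nu+F\tilde Z_{t-1})^\top\bar\Sigma_t(\phi)^{-1}(f_t-F\tilde Z_{t-1}),
$$
and write $m_t$ for its value at the true $(\nu,F,\phi_0)$. Let $\hat F$ be the least squares estimator of $F$. Our estimator $\hat\nu$ solves $\Psi(\hat\nu)=0$, where
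$$
\Psi(v)=\frac1T\sum_t\mathcal Z_t^\top\big\{\tilde\alpha_t-\tilde G_t\mathcal Z_tv+m_t(v,\hat F,\hat\phi)\,\hat\xi_t\big\}. \tag{4}
$$
The first two terms are the normal equations of a regression of intercepts on loadings. The third term prices the portfolio residual. The equation is linear in $v$. With $\hat z_t=\bar\Sigma_t(\hat\phi)^{-1}(f_t-\hat F\tilde Z_{t-1})$, its solution is
$$
\hat\nu=\hat Q^{-1}\Psi(0),\qquad\hat Q=\frac1T\sum_t\mathcal Z_t^\top(\tilde G_t+\hat\xi_t\hat z_t^\top)\mathcal Z_t .
$$
The following two quantities use the true loadings:
$$
Q_T=\frac1{nT}\sum_{i,t}J_{i,t}\mathcal Z_t^\top b_{i,t}b_{i,t}^\top\mathcal Z_t,\qquad\zeta_t=\frac{m_t}{\sqrt n}\,\mathcal Z_t^\top\sum_iJ_{i,t}b_{i,t}\varepsilon_{i,t}.
$$

**Proposition 1** (Rate of convergence of $\hat\nu$). *Let Assumptions A.1 to A.5 and B.1 to B.3 hold. Let $\eta\in(0,\eta_0]$ satisfy $\kappa^2/\eta\to0$. Then $\hat Q=Q_T+o_p(1)$ and*
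$$
\hat Q(\hat\nu-\nu)=\frac1{T\sqrt n}\sum_t\zeta_t+o_p\big((nT)^{-1/2}\big)+O_p\big((T^{-1/2}+\rho)\,\omega\big). \tag{5}
$$
*Consequently,*
$$
\|\hat\nu-\nu\|=O_p\big((nT)^{-1/2}+(T^{-1/2}+\rho)\,\omega\big)=o_p(1). \tag{6}
$$
*In particular, the rate (1) holds if $\rho=O(T^{-1/2})$, $T=O(T_0)$ and $\eta=\eta_0$.*

Consistency therefore needs no assumption on the form of factor volatility. The tuning that gives (1) does not use $s$.

**Proposition 2** (Asymptotic normality of $\hat\nu$). *Let Assumptions A.1 to A.5 and B.1 to B.4 hold with $\rho=O(T^{-1/2})$. If $\eta\to0$ and $n\kappa^2/\eta\to0$, then*
$$
\sqrt{nT}(\hat\nu-\nu)\Longrightarrow N(0,Q^{-1}VQ^{-1}),
$$
*with $Q$ and $V$ as in B.4. Moreover, $\hat Q\to Q$ in probability, and*
$$
\hat V=\frac nT\sum_tm_t(\hat\nu,\hat F,\hat\phi)^2\,\mathcal Z_t^\top\hat\xi_t\hat\xi_t^\top\mathcal Z_t\to V\quad\text{in probability.}
$$

Suitable $T_0$ and $\eta$ exist whenever $s^2L=o(T)$ and $\sqrt n\,sL=o(T)$. It suffices to let $T_0/T$ and $\eta$ tend to zero slowly enough, so the first pass uses a vanishing fraction of the dates. Unlike the variance estimator of GOS, $\hat V$ needs no thresholding of the error covariance matrix.

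For example, let $p=0$, let $\Sigma_t=\bar\Sigma_t(\phi_0)=\Sigma$, and let the errors have conditional variance $\sigma^2I_n$. The asymptotic variance is then $\sigma^2(1+\lambda^\top\Sigma^{-1}\lambda)Q^{-1}$. It contains the familiar factor of Shanken (1992) and no term for selection.

We estimate the risk premia by $\mathrm{vec}[\hat\Lambda^\top]=\hat\nu+\mathrm{vec}[\hat F^\top]$ and $\hat\lambda_t=\hat\Lambda\tilde Z_{t-1}$. The next result sharpens the consistency statement in Proposition 2 of BGS.

**Proposition 3** (Expansion of $\hat\Lambda$). *Under the assumptions of Proposition 1, if $\rho\,\omega=o(T^{-1/2})$, then*
$$
\hat\Lambda-\Lambda=\hat F-F+o_p(T^{-1/2}),\qquad\max_t\|\hat\lambda_t-\lambda_t\|=O_p(T^{-1/2}).
$$

The condition is automatic if $\rho=O(T^{-1/2})$. For unrestricted volatility, it holds when $T=O(T_0)$, $sL=o(\min(n,T)^{1/2})$ and $\eta=\min(\eta_0,\kappa\sqrt n)$.

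## 4 Optimality

The results of Section 3 hold along every sequence of DGPs that satisfies the assumptions. We now bound what any estimator can guarantee in the same sense.

**Proposition 4** (Lower bound). *Let $K\ge2$, let the dimensions satisfy Assumption A.4, and let $\rho\in[0,1]$ be any sequence. Consider either of two cases.*

*(a) $q\ge(nT)^{1+\gamma}$ for a fixed $\gamma>0$. Put $\kappa_*=sL/T$.*

*(b) $q\ge2T$, $n\le T^{\bar\gamma}$ for a fixed $\bar\gamma$, and $s\ge7\log(nT)$. Put $\kappa_*=s/(T\log T)$.*

*There are constants $c>0$ and $M$ with the following property. For every sequence of estimators $\check\nu$, some sequence of DGPs satisfying Assumptions A.1 to A.5 and B.1 to B.3 gives*
$$
\liminf_{T\to\infty}\ \Pr\Big(\|\check\nu-\nu\|\ge c\big\{(nT)^{-1/2}+(T^{-1/2}+\rho)\,\kappa_*\big\}\Big)\ge\frac14 .
$$
*This holds even for balanced panels with i.i.d. standard normal errors, when $F$ and $\bar\Sigma_t(\phi_0)$ are known.*

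Take first $\rho=0$. In case (a), the rate (1) is optimal, logarithm included, and $\sqrt{nT}$-consistency is possible if and only if $\sqrt n\,sL=O(T)$. In case (b), the rate is optimal up to the factor $L\log T$. Suppose there that $n$ is of order $T^{\bar\gamma}$, and that $s$ and $L$ are at most powers of $\log T$. Then $\sqrt{nT}$-inference is possible for $\bar\gamma<2$ and impossible for $\bar\gamma>2$. The range $\bar\gamma<3$ that GOS obtain for fixed $d$ thus cannot extend to high dimension.

For $\rho=1$, the same impossibility starts at $\bar\gamma>1$. Some knowledge of factor volatility is therefore necessary for (1). Finally, in case (a) with $\sqrt n\,sL\ge T$, the bound (6) with $T=O(T_0)$ and $\eta=\eta_0$ matches Proposition 4 for every $\rho$.

## 5 Conclusions

A penalized two-pass regression can deliver standard inference on $\nu$ with far more characteristics than dates, and with nearly $(T/s)^2$ stocks. Beyond that size, adding stocks no longer improves the worst-case rate of any method.

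Our results concern the second pass (4), and we make no claim about the weighted least squares second pass of BGS. We do not prove a lower bound for $K=1$ or for $q<2T$. The upper and lower bounds may differ when both $\rho\gg T^{-1/2}$ and $\sqrt n\,sL\ll T$. Finite-sample performance and data-driven tuning remain to be studied.

## Appendix A. Regularity conditions

**Assumption B.1.** *The norms $\|f_t\|$, $\|Z_{t-1}\|$, $\|Z_{i,t-1}\|_\infty$, $\|b_{i,t}\|$, $\|\Lambda\|$ and $\|F\|$ are at most $M$, and $\Sigma_t\succeq I_K/M$.*

**Assumption B.2.** *Let $\hat Q_{x,i}=T_0^{-1}\sum_{t\in\mathcal T_i}x_{i,t}x_{i,t}^\top$. With probability tending to one, for all $i$ with a complete window and all $v\in\mathbb R^d$,*
$$
v^\top\hat Q_{x,i}v\ge\|v\|^2/M-M\sqrt{L/T_0}\,\|v\|_1^2 .
$$

**Assumption B.3.** *With probability tending to one, $Q_T\succeq I/M$.*

**Assumption B.4.** *We have $\mathbb E\|\zeta_t\|^4\le M$. For non-random matrices $Q$ and $V$, we have $Q_T\to Q$ and $T^{-1}\sum_t\mathbb E[\zeta_t\zeta_t^\top|\mathcal F_{t-1}]\to V$ in probability.*

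BGS also assume bounded regressors. Assumption B.2 is a uniform, high-dimensional version of their eigenvalue condition. It holds if each $\hat Q_{x,i}$ is entrywise within $M\sqrt{L/T_0}$ of a matrix with eigenvalues at least $1/M$. Assumption B.3 identifies $\nu$, and requires enough stocks to be observed beyond their first $T_0$ dates. Assumption B.4 is used only in Proposition 2. None of these conditions involves an estimator.

The eigenvalue bound in A.3 is stronger than the $o(n)$ bound in BGS, but we use it only through (9) below. If the largest eigenvalue is only bounded by $Mn/n'$ with $n'\to\infty$, the same proof gives (6) with $n'$ in place of $n$, and $L$ unchanged.

Below, $c$ and $C$ denote positive constants that do not depend on $T$.

## Appendix B. Proof of Lemma 1

We combine a self-normalized inequality of Bercu and Touati (2008) with the cone argument of Bickel, Ritov and Tsybakov (2009). Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_{t-1},f_t]$. The event $\{t\in\mathcal T_i\}$ belongs to $\mathcal F_{t-1}$. By B.1, we have $\|x_{i,t}\|_\infty\le2M^2$ and $|R_{i,t}-\varepsilon_{i,t}|\le C_0$ for a constant $C_0$.

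*Trimming.* Take $\chi\ge2(C_0^2+\sqrt M+1)$. If the window is complete and $\mathbf 1_i^\chi=0$, then $\sum_{t\in\mathcal T_i}(\varepsilon_{i,t}^2-\mathbb E_t\varepsilon_{i,t}^2)\ge T_0$. This martingale has second moment at most $MT_0$, so Chebyshev's inequality gives the second claim. If $\mathbf 1_i^\chi=1$, then $\sum_{t\in\mathcal T_i}\varepsilon_{i,t}^2\le2(\chi+C_0^2)T_0$.

*Scores.* Fix $i$ and a coordinate $l$, and let $y_t=\mathbf 1\{t\in\mathcal T_i\}x_{i,t,l}\varepsilon_{i,t}$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. Successive conditioning then gives, for every real $a$,
$$
\mathbb E\exp\Big(a\sum_ty_t-\frac{a^2}2\sum_t(y_t^2+\mathbb E_ty_t^2)\Big)\le1 .
$$
Take $a=\pm\sqrt{L/T_0}$. Outside an event of probability $2nd\,e^{-2L}\to0$, the exponent is at most $2L$ for all $i$, all $l$ and both signs. When $\mathbf 1_i^\chi=1$, the second sum is at most $CT_0$. Hence, for all such $i$,
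$$
\Big\|\frac1{T_0}\sum_{t\in\mathcal T_i}x_{i,t}\varepsilon_{i,t}\Big\|_\infty\le C\sqrt{L/T_0}\le\frac{c_1\delta}2,\qquad c_1=(p+1+K)^{-1/2}, \tag{7}
$$
where the last inequality holds for $c_\delta$ large.

*Cone argument.* Partition the regressors into blocks. Block $0$ contains those that involve no characteristic. Block $j\ge1$ contains the $p+1+K$ regressors that involve characteristic $j$.

Each group lies inside one block, so $\Omega$ is a sum of seminorms on the blocks. Each seminorm is at most the $\ell_1$-norm. On a block $j\ge1$, it is at least the $\ell_2$-norm by the triangle inequality, hence at least $c_1$ times the $\ell_1$-norm.

Let $H$ be the union of block $0$ and the blocks of the non-zero columns of $C_i$. Then $|H|\le Cs$, and $\beta_i$ vanishes outside $H$. For $v=\hat\beta_i-\beta_i$, we get
$$
\Omega(\beta_i)-\Omega(\hat\beta_i)\le\|v_H\|_1-c_1\|v_{H^c}\|_1 .
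$$
Comparing the criterion at $\hat\beta_i$ and at $\beta_i$, and using (7), gives
$$
v^\top\hat Q_{x,i}v+c_1\delta\|v_{H^c}\|_1\le3\delta\|v_H\|_1 .
$$
Thus $\|v\|_1\le C\sqrt s\,\|v\|$. By B.2 and A.4, $v^\top\hat Q_{x,i}v\ge\|v\|^2/(2M)$ for large $T$. It follows that $\|v\|\le C\delta\sqrt s$ and $\|v\|_1\le C\delta s$. $\square$

## Appendix C. Proof of Lemma 2

Here and in Appendix D, we replace $\mathbf 1_i^\chi$ by
$$
\mathbf 1_i^\chi\,\mathbf 1\big\{\|\hat\beta_i-\beta_i\|_1\le C_1s\sqrt{L/T_0}\big\}.
$$
By Lemma 1, this leaves every statistic unchanged with probability tending to one. The weights remain $\mathcal F_{t-1}$-measurable, because $J_{i,t}=1$ only after the window is complete. By Lemma 1 and A.4, for large $T$,
$$
\|w_{i,t}\|\le M+1,\qquad\max_{i,t}\mathbb E\|w_{i,t}-J_{i,t}b_{i,t}\|^2=o(1). \tag{8}
$$
Let $\xi_t^0=n^{-1}\sum_iJ_{i,t}b_{i,t}\varepsilon_{i,t}$. Assumption A.3 and (8) give $\mathbb E_t\xi_t=\mathbb E_t\xi_t^0=0$ and, uniformly in $t$,
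$$
\mathbb E\|\xi_t\|^2+\mathbb E\|\xi_t^0\|^2\le C/n,\qquad\mathbb E\|\xi_t-\xi_t^0\|^2=o(1/n). \tag{9}
$$

We now apply the potential argument for $p$-norm algorithms. For $l\ge2$, the function $\Pi=\frac12\|\cdot\|_l^2$ satisfies
$$
\Pi(S+z)\le\Pi(S)+\nabla\Pi(S)^\top z+\frac{l-1}2\|z\|_l^2
$$
(Dümbgen et al., 2010). For $l=2L$, we have $\|z\|_l^2\le(nd)^{1/L}\|z\|_\infty^2\le3\|z\|_\infty^2$. Hence
$$
\Pi(S+z)\le\Pi(S)+\nabla\Pi(S)^\top z+3L\|z\|_\infty^2 . \tag{10}
$$

Let $\Delta\in\mathbb R^{nd}$ stack the vectors $\mathbf 1_i^\chi(\beta_i-\hat\beta_i)/n$. Its $\ell_1$-norm is an average over stocks, so $L\|\Delta\|_1^2\le C_1^2T\kappa^2$, whatever the size of $n$. The matrix $D_t=\Gamma_t-\tilde\Gamma_t$ is $\mathcal F_{t-1}$-measurable, and its row $k$ is
$$
D_{t,k}=\Big(\Delta-\frac\eta L\nabla\Pi(S_{t-1,k})\Big)^\top\Phi_{t,k}.
$$
Fix $k$ and put $e_t=D_{t,k}\tilde f_t$, so that $\hat\xi_{t,k}=e_t+\xi_{t,k}$. Define
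$$
U_t=\frac\eta L\Pi(S_{t,k})-\Delta^\top S_{t,k}.
$$
Then $U_0=0$. Since $|\Delta^\top S|\le\|\Delta\|_1\|S\|_{2L}$, we also have $U_T\ge-L\|\Delta\|_1^2/(2\eta)$.

The entries of $\Phi_{t,k}\tilde f_t$ are bounded by $\bar M=2M^2(M+1)$. By (3) and (10),
$$
U_t-U_{t-1}\le-e_t(e_t+\xi_{t,k})+6\eta\bar M^2(e_t^2+\xi_{t,k}^2).
$$
Set $\eta_0=1/(12\bar M^2)$ and sum over $t$. On every sample path,
$$
\frac12\sum_te_t^2\le\frac{C_1^2T\kappa^2}{2\eta}-\sum_te_t\xi_{t,k}+6\eta\bar M^2\sum_t\xi_{t,k}^2 .
$$
The gradient $\nabla\Pi$ grows at most linearly, so each $e_t$ is square integrable by induction. It is also measurable with respect to $(\mathcal F_{t-1},f_t)$, so $\mathbb E[e_t\xi_{t,k}]=0$. With (9), we obtain $\sum_t\mathbb Ee_t^2\le CT\omega^2$.

By B.1, $\mathbb E[\tilde f_t\tilde f_t^\top|\mathcal F_{t-1}]\succeq cI$, so $\mathbb Ee_t^2\ge c\,\mathbb E\|D_{t,k}\|^2$. Summing over $k$ gives
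$$
\frac1T\sum_t\mathbb E\|D_t\|^2\le C\omega^2 , \tag{11}
$$
which proves the lemma. $\square$

## Appendix D. Proofs of Propositions 1 to 3

*Proof of Proposition 1.* We have $Q_T\preceq M^2I_K\otimes T^{-1}\sum_t\tilde Z_{t-1}\tilde Z_{t-1}^\top$. By B.3, the Gram matrix of the instruments therefore has eigenvalues bounded away from zero with probability tending to one. The innovations $f_t-F\tilde Z_{t-1}$ are bounded martingale differences, so $\hat F-F=O_p(T^{-1/2})$. Put $\hat m_t=m_t(\nu,\hat F,\hat\phi)$. By A.5 and B.1,
$$
|m_t|\le C,\qquad\max_t|\hat m_t-m_t|=O_p(T^{-1/2}),\qquad\max_t\|\hat z_t\|=O_p(1).
$$
We have $\hat\xi_t=\xi_t+D_t\tilde f_t$ and $\omega\to0$. By (9) and (11), $\hat Q=T^{-1}\sum_t\mathcal Z_t^\top G_t\mathcal Z_t+o_p(1)$. By (8), this equals $Q_T+o_p(1)$.

Let $\pi_t=(1,-\nu_t^\top)^\top$. The no-arbitrage restriction reads $\Gamma_t\pi_t=0$, so $\tilde\alpha_t-\tilde G_t\nu_t=-D_t\pi_t$. Since $\Psi$ is affine with slope $-\hat Q$,
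$$
\hat Q(\hat\nu-\nu)=\Psi(\nu)=\frac1T\sum_t\mathcal Z_t^\top\Big\{m_t\xi_t+(\hat m_t-m_t)\xi_t+D_t(m_t\tilde f_t-\pi_t)+(\hat m_t-m_t)D_t\tilde f_t\Big\}.
$$
Call the four resulting averages $\mathcal I_1,\dots,\mathcal I_4$.

For $\mathcal I_1$, the terms $m_t\mathcal Z_t^\top(\xi_t-\xi_t^0)$ and $\zeta_t=\sqrt n\,m_t\mathcal Z_t^\top\xi_t^0$ are martingale differences. By (9),
$$
\mathcal I_1=\frac1{T\sqrt n}\sum_t\zeta_t+o_p\big((nT)^{-1/2}\big)=O_p\big((nT)^{-1/2}\big).
$$

For $\mathcal I_2$, expand $\hat m_t$ to second order around $(F,\phi_0)$. The first derivatives are bounded and measurable with respect to $(\mathcal F_{t-1},f_t)$, so their products with $\mathcal Z_t^\top\xi_t$ are martingale differences. The linear term is thus $O_p(T^{-1/2})\,O_p((nT)^{-1/2})$. The remainder is $O_p(T^{-1})\,T^{-1}\sum_t\|\xi_t\|$. Both are $o_p((nT)^{-1/2})$.

For $\mathcal I_3$, the definition of $m_t$ gives
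$$
\mathbb E[m_t|\mathcal F_{t-1}]=1,\qquad\mathbb E[m_tf_t|\mathcal F_{t-1}]=-\nu_t+\big(\bar\Sigma_t(\phi_0)-\Sigma_t\big)\bar\Sigma_t(\phi_0)^{-1}\lambda_t .
$$
So $m_t\tilde f_t-\pi_t$ is a bounded martingale difference plus a term of norm at most $C\|\Sigma_t-\bar\Sigma_t(\phi_0)\|$. Since $D_t$ is $\mathcal F_{t-1}$-measurable, the first part contributes a term with second moment at most $C\omega^2/T$, by (11). The second part contributes $O_p(\rho\,\omega)$, by the Cauchy–Schwarz inequality and A.5.

Finally, $\mathcal I_4=O_p(T^{-1/2}\omega)$ by (11). This proves (5), and (6) follows from B.3. If $\eta=\eta_0$ and $T=O(T_0)$, then $\omega\le C(sL/T+n^{-1/2})$, which gives (1). $\square$

*Proof of Proposition 2.* The conditions imply $n\omega^2\to0$. By (5),
$$
\sqrt{nT}(\hat\nu-\nu)=Q^{-1}T^{-1/2}\sum_t\zeta_t+o_p(1).
$$
By B.4, the martingale difference array $\zeta_t/\sqrt T$ has total conditional variance tending to the constant $V$, and satisfies Lyapunov's condition. Its sum therefore converges to $N(0,V)$ (Hall and Heyde, 1980, Corollary 3.1).

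Let $\hat\zeta_t=\sqrt n\,m_t(\hat\nu,\hat F,\hat\phi)\mathcal Z_t^\top\hat\xi_t$. We have $\max_t|m_t(\hat\nu,\hat F,\hat\phi)-m_t|=o_p(1)$. By (9) and (11),
$$
\frac1T\sum_t\|\hat\zeta_t-\zeta_t\|^2=O_p(n\omega^2)+o_p(1)=o_p(1).
$$
The fourth-moment bound gives $T^{-1}\sum_t\big(\zeta_t\zeta_t^\top-\mathbb E[\zeta_t\zeta_t^\top|\mathcal F_{t-1}]\big)=O_p(T^{-1/2})$. Hence $\hat V=T^{-1}\sum_t\hat\zeta_t\hat\zeta_t^\top\to V$ in probability. $\square$

*Proof of Proposition 3.* By (6), $\hat\nu-\nu=o_p(T^{-1/2})$. Both claims follow from the definition of $\hat\Lambda$, from $\hat F-F=O_p(T^{-1/2})$, and from B.1. $\square$

## Appendix E. Proof of Proposition 4

We compare two mixtures of DGPs, in which $\nu_t=\nu_1\mathbf e_1$ with $\nu_1=0$ and $\nu_1=\nu_*$ respectively. Here $\mathbf e_k$ are the coordinate vectors of $\mathbb R^K$, and TV denotes total variation distance. The idea is that sparse coefficients can mimic an unobserved loading $u_t$ on the second factor, common to all stocks and of size $\kappa_*$.

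The panel is balanced, and the errors are i.i.d. $N(0,1)$. The $Z_{t-1}$ are i.i.d. uniform on $[-1,1]^p$, and the factors $f_{t,k}$ with $k\neq2$ are i.i.d. random signs. These variables are independent of each other and of everything constructed below.

Write $g_t=f_{t,2}$. Let $A_i^0$ cycle through $\mathbf e_1,\mathbf e_1+\mathbf e_2,\dots,\mathbf e_1+\mathbf e_K$. Take $A_i=A_i^0+\bar u\,\mathbf e_2$, $B_i=0$ and $C_i=\mathbf e_2\theta_i^\top$, with $\bar u$ and $\theta_i$ specified below. Observing the returns is equivalent to observing
$$
Y_{i,t}=R_{i,t}-f_t^\top A_i^0=\nu_1+g_t(\bar u+\theta_i^\top Z_{i,t-1})+\varepsilon_{i,t}. \tag{12}
$$
Let $\psi(x)=\cos^2(\pi x/2)\mathbf 1\{|x|\le1\}$. This density has a Lipschitz square root and bounded support, so
$$
\int\big(\sqrt{\psi(x-a)}-\sqrt{\psi(x)}\big)^2dx\le Ca^2 . \tag{13}
$$

### Step 1. A reduced experiment

Fix $h\in(0,1]$. We construct i.i.d. pairs $(g_t,u_t)$, with $0<|g_t|\le1$ and $|u_t|\le h$, such that the laws of
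$$
(g_t,y_t)_{t\le T},\qquad y_t=\nu_1+g_tu_t,
$$
under the two hypotheses are within $1/4$ in TV. Let $\varsigma_t$ be independent draws from $\psi$.

*Design 1.* Let $g_t$ be a random sign, independent of $u_t=h\varsigma_t$. Then $y_t/(hg_t)=\varsigma_t+\nu_1/(hg_t)$. By (13), the squared Hellinger distance between the two laws is at most $CT\nu_*^2/h^2$. We can thus take $\nu_*=ch/\sqrt T$. In this design, $\mathbb E[g_t|u_t]=0$ and $\mathrm{Var}[g_t|u_t]=1$.

*Design 2.* Let $\nu_*=h\rho/4$. Draw $(g_t,v_t)$ from the table below, independently of $\varsigma_t$, and put $u_t=v_t+h\varsigma_t/2$.

| Probability | $3/16$ | $1/16$ | $3/16$ | $9/16$ |
|---|---|---|---|---|
| $g_t$ | $1$ | $-1$ | $1$ | $1/3$ |
| $v_t$ if $\nu_1=0$ | $0$ | $0$ | $2\nu_*$ | $2\nu_*$ |
| $v_t$ if $\nu_1=\nu_*$ | $-\nu_*$ | $\nu_*$ | $\nu_*$ | $-\nu_*$ |

In each column, $\nu_1+g_tv_t$ has the same value under both hypotheses. The two laws of $(g_t,y_t)$ therefore coincide.

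Under either hypothesis, $v_t$ takes two values at distance $2\nu_*$, with probabilities $1/4$ and $3/4$. Given these values, $g_t$ has mean $1/2$, and variance $3/4$ and $1/12$ respectively. Hence $\mathbb E[g_t|u_t]=1/2$ and $\mathrm{Var}[g_t|u_t]\ge1/12$.

Let $\psi_1,\psi_2$ be the densities of $2u_t/h$ given the two values of $v_t$. They are translates of $\psi$ at distance $\rho$. Given $u_t$, the probability of the first value differs from $1/4$ by $\frac34(\psi_1-\psi_2)/(\psi_1+3\psi_2)$. The variance $\mathrm{Var}[g_t|u_t]$ is affine in this probability. By (13),
$$
\mathbb E\big(\mathrm{Var}[g_t|u_t]-\mathrm{Var}[g_t]\big)^2\le C\int\frac{(\psi_1-\psi_2)^2}{\psi_1+\psi_2}\le C\rho^2 . \tag{14}
$$

In Steps 2 and 3, we choose the coefficients, the characteristics and some $h\ge c\kappa_*$ so that the following property holds.

**(R)** *Up to $o(1)$ in TV, the data can be generated from $(g_t,y_t)_{t\le T}$ by a Markov kernel that does not depend on the hypothesis.*

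### Step 2. Property (R) in case (a)

The argument is a form of soft covering (Wyner, 1975). Let $\tau^2=c_0\log q/T$, with $c_0$ small. Put $h=s\tau^2$ and $\bar u=0$. Since $L\le C\log q$, we have $h\ge c\kappa_*$. By A.4, $s\tau\to0$.

Form $s$ disjoint blocks of $N=\lfloor q/s\rfloor$ characteristics. For each stock and each block, draw one active index uniformly and independently. For an active index $j$, set
$$
\theta_{i,j}=\tau,\qquad Z_{i,t-1,j}=u_t/(s\tau)+\varsigma_{i,t,j},
$$
with $\varsigma_{i,t,j}$ i.i.d. from $\psi$. For all other $j$, set $\theta_{i,j}=0$ and draw $Z_{i,t-1,j}$ i.i.d. from
$$
\psi_0=(1-\tau^2)\psi+\frac{\tau^2}4\mathbf 1_{[-2,2]} .
$$
An active characteristic has density $p_t=\psi(\cdot-u_t/(s\tau))$, a shift of $\psi$ by at most $\tau$. On $[-2,2]$, we have $|p_t-\psi_0|\le C\tau(\sqrt\psi+\tau)\le C\tau\sqrt{\psi_0}$. Hence
$$
\int p_t^2/\psi_0\le1+C\tau^2 . \tag{15}
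$$
Equation (12) becomes
$$
Y_{i,t}=y_t+\tau g_t\sum_{j\text{ active}}\varsigma_{i,t,j}+\varepsilon_{i,t}.
$$

Condition on $(g_t,u_t)_{t\le T}$, which makes the stocks independent. Let $P$ be the joint law of $Y_i$ and the characteristics of stock $i$. Let $P'$ be the law under which $Y_i$ has the same marginal, while the characteristics are i.i.d. from $\psi_0$ and independent of $Y_i$. The law $P'$ depends only on $(g_t,y_t)_{t\le T}$. By Pinsker's inequality, it suffices to show that the Kullback–Leibler divergence satisfies $n\,\mathrm{KL}(P\|P')\to0$, uniformly in the conditioning variables.

By the chain rule, $\mathrm{KL}(P\|P')$ is a sum over the $s$ blocks. Each term is the expected divergence, from the product of $\psi_0$, of the law of one block given $Y_i$ and the preceding blocks. By convexity, it can only increase if we condition on all other blocks and their active indices. This amounts to conditioning on
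$$
O=(\tau g_tZ_{i,t-1,j^*}+\varepsilon_{i,t})_{t\le T},
$$
where $j^*$ is the active index of the block.

Let $\ell(\cdot|O)$ be the conditional density of the path of the active characteristic, with respect to $\psi_0^{\otimes T}$. The index $j^*$ is independent of $O$. The conditional density of the block, at paths $z_1,\dots,z_N$, is therefore $N^{-1}\sum_j\ell(z_j|O)$.

Under the product of $\psi_0$, these summands are i.i.d. with mean one. The chi-square divergence, which bounds KL, is thus at most $N^{-1}\int\ell^2\,d\psi_0^{\otimes T}$. With $\varphi$ the standard normal density,
$$
\mathbb E\int\ell^2\,d\psi_0^{\otimes T}=\prod_t\int\frac{p_t(z)^2}{\psi_0(z)}\left[\int\frac{\varphi(x-\tau g_tz)^2}{\int\varphi(x-\tau g_tz')\,p_t(z')\,dz'}\,dx\right]dz .
$$
By Jensen's inequality, the bracket is at most $\int e^{\tau^2g_t^2(z-z')^2}p_t(z')\,dz'$. This is at most $e^{4\tau^2}$ on the support of $p_t$. By (15), the product is at most $e^{CT\tau^2}=q^{Cc_0}$. Since $s^2\le T$ for large $T$,
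$$
n\,\mathrm{KL}(P\|P')\le2ns^2q^{Cc_0-1}\le2q^{Cc_0-\gamma/(1+\gamma)}\to0
$$
for $c_0$ small enough. This proves (R).

### Step 3. Property (R) in case (b)

We need sparse laws that look like translates of one another once noise is added. The Fourier construction follows Cai and Jin (2010); see also Kotekal and Gao (2024).

**Lemma 3** (Sparse translates). *For $\epsilon\in(0,1)$ and $a\ge1$, there are probability laws $P_\mu$ on $\mathbb R$, indexed by $|\mu|\le c\epsilon/a$, such that $P_\mu(\{0\})=1-\epsilon$, $\int|x|^l\,dP_\mu\le C_l\,\epsilon$ for all $l\ge1$, and*
$$
\mathrm{TV}\big(P_\mu*N(0,1),\ P_0*N(\mu,1)\big)\le Ce^{-a^2/4}.
$$
*The constants do not depend on $\epsilon$, $a$ or $\mu$.*

*Proof.* Let $k$ be a real Schwartz function whose Fourier transform $\hat k$ equals one on $[-1,1]$. Let $\bar k$ be the probability density proportional to $\sup_{|y|\le1}|k'(x+y)|$. It has moments of all orders. Write $k_a(x)=ak(ax)$ and $\bar k_a(x)=a\bar k(ax)$.

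Give $P_\mu$ an atom of mass $1-\epsilon$ at zero, and the density
$$
\epsilon\,\bar k_a(x-\mu)+(1-\epsilon)\{k_a(x-\mu)-k_a(x)\}.
$$
By the mean value theorem, the term in braces is at most $Ca|\mu|\,\bar k_a(x-\mu)\le\epsilon\,\bar k_a(x-\mu)$ in absolute value. The density thus lies between $0$ and $2\epsilon\,\bar k_a(x-\mu)$, and it integrates to $\epsilon$. This gives the first two properties.

The densities of the two convolutions differ by $(1-\epsilon)\{H(x)-H(x-\mu)\}$, where $H=\varphi-\varphi*k_a$. The transform $\hat H(y)=e^{-y^2/2}(1-\hat k(y/a))$ vanishes on $[-a,a]$. By the Cauchy–Schwarz inequality and Plancherel's identity,
$$
\int|H|\le C\big(\|\hat H\|_{L^2}+\|\hat H'\|_{L^2}\big)\le Ce^{-a^2/4}.\qquad\square
$$

Put
$$
h=\frac{c_0s}{T\log T},\qquad\epsilon=\frac s{4T},\qquad a^2=4(\bar\gamma+2)\log T,\qquad\sigma=(6T)^{-1/2},\qquad\bar u=\mathbb Eu_t .
$$
Give all stocks the same characteristics, drawn as i.i.d. random signs independent of $(g_t,u_t)_{t\le T}$. Let $\mathbf Z$ be the $T\times2T$ matrix of the first $2T$ characteristics. The extreme eigenvalues of $\mathbf Z\mathbf Z^\top/T$ converge to $(\sqrt2\pm1)^2$ (Bai and Yin, 1993). They therefore lie in $[1/6,6]$ with probability tending to one.

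On that event, define
$$
\mu=\sigma^{-1}\mathbf Z^\top(\mathbf Z\mathbf Z^\top)^{-1}(u_t-\bar u)_{t\le T},\qquad\text{so that}\qquad\bar u+\sigma(\mathbf Z\mu)_t=u_t .
$$
Each $\mu_j$ is a linear combination of the $u_t-\bar u$, with a coefficient vector of norm at most $6\sqrt6$. By Hoeffding's inequality, $\max_j|\mu_j|\le Ch\sqrt{\log T}$ with probability tending to one. For small $c_0$, this is within the range of Lemma 3.

On these events, draw $\theta_{i,j}/\sigma$ independently from $P_{\mu_j}$ for $j\le2T$, and set the other coefficients to zero. Outside these events, set $\theta_i=0$. Below, we identify $\theta_i$ with its first $2T$ entries.

Given $(g_t)_{t\le T}$, the vector $(\varepsilon_{i,t}/g_t)_{t\le T}$ is Gaussian with variance $\mathrm{diag}(g_t^{-2})\succeq I_T\succeq\sigma^2\mathbf Z\mathbf Z^\top$. In law, it equals $\sigma\mathbf Z\varepsilon_i'+\varepsilon_i''$. Here $\varepsilon_i'\sim N(0,I_{2T})$, and $\varepsilon_i''$ is an independent Gaussian vector whose law depends only on $(g_t)_{t\le T}$ and $\mathbf Z$. So (12) reads
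$$
Y_{i,t}=\nu_1+g_t\big\{\bar u+\sigma[\mathbf Z(\theta_i/\sigma+\varepsilon_i')]_t+\varepsilon_{i,t}''\big\}.
$$
By Lemma 3, we may replace $\theta_i/\sigma+\varepsilon_i'$ by $\mu+\theta_i^0+\varepsilon_i'$, where the entries of $\theta_i^0$ are i.i.d. from $P_0$. The total cost in TV is at most $CnTe^{-a^2/4}\to0$. After this replacement,
$$
Y_{i,t}=y_t+g_t\big\{\sigma[\mathbf Z(\theta_i^0+\varepsilon_i')]_t+\varepsilon_{i,t}''\big\},
$$
which proves (R).

We also need the $\theta_i$ to be sparse and small. The number of non-zero entries of $\theta_i$ is binomial with mean $s/2$. By Chernoff's bound, it exceeds $s$ for some $i$ with probability at most $ne^{-s/6}\to0$.

Given $\mu$, the mean of $\|\theta_i\|_1$ is at most $Cs/\sqrt T\to0$. By Rosenthal's inequality, its absolute central moment of order $l\ge2$ is at most $C_l(s/T)^{l/2}\le C_lT^{-l/4}$. Taking $l>4\bar\gamma$ and a union bound over $i$, we get $\max_i\|\theta_i\|_1=o_p(1)$.

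### Step 4. Verification of the assumptions

A single DGP is the conditional law of the data given $(u_t)_{t\le T}$, the $\theta_i$ and, in case (b), the characteristics. Its filtration is generated by the observations. Assumptions A.2 and A.3 hold by construction.

In both cases, with probability tending to one, the drawn coefficients satisfy A.1 and $|\bar u|+\max_i\|\theta_i\|_1=o(1)$. Then $\max_{i,t}\|b_{i,t}-A_i^0\|=o(1)$. This gives B.1, and $n^{-1}\sum_ib_{i,t}b_{i,t}^\top\succeq cI_K$ for all $t$. Since $T_0\le T/2$, the event in B.3 then has probability tending to one, by the law of large numbers for the instruments.

For B.2, condition only on $(u_t)_{t\le T}$ and, in case (a), on the active indices. The dates are then independent, and at each date so are $Z_{t-1}$, $f_t$ and $Z_{i,t-1}$. Up to factors of two, $x_{i,t}$ is a subvector of
$$
\mathrm{vech}[X_t]\otimes\tilde f_t\otimes(1,Z_{i,t-1}^\top)^\top .
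$$
Each of the three vectors has a second-moment matrix bounded below by $cI$. For the third, this holds because the characteristics are independent, have variances bounded below, and have a mean vector of norm at most one. The second-moment matrix of $x_{i,t}$ is therefore also bounded below by $cI$.

By Hoeffding's inequality and a union bound over $nd^2\le e^{2L}$ entries, every $\hat Q_{x,i}$ is entrywise within $C\sqrt{L/T_0}$ of its conditional mean with probability tending to one. This gives the event in B.2.

So the events in B.2 and B.3 fail under the mixtures with probability at most some $\epsilon_T\to0$. By Markov's inequality, outside a set of DGPs of mass $\sqrt{\epsilon_T}$, they fail with probability at most $\sqrt{\epsilon_T}$.

For A.5, let $\bar\Sigma_t$ be the variance of $f_t$ under the mixture, with no parameter to estimate. Like $F$, it is the same under both hypotheses. In Design 1, it equals $\Sigma_t$. In Design 2, (14) and Markov's inequality show that A.5 holds, for $M$ large, outside a set of DGPs of mass $1/16$.

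### Step 5. Conclusion

By (R) and Step 1, the two mixtures are within $1/4+o(1)$ in TV. Under one of them, any estimator misses $\nu_1$ by at least $\nu_*/2$ with probability at least $3/8-o(1)$. By Step 4, the DGPs that violate the assumptions have mass at most $1/16+o(1)$. Some admissible DGP therefore has error probability at least $5/16-o(1)$.

Design 1 gives $\nu_*\ge c\kappa_*/\sqrt T$, and Design 2 gives $\nu_*\ge c\kappa_*\rho$. For the remaining term, take $\theta_i=0$, $\bar u=0$, and random signs for $g_t$ and the characteristics. The KL divergence between the hypotheses is then $nT\nu_*^2/2$, so the same conclusion holds with $\nu_*=c/\sqrt{nT}$. For each $T$, we use whichever of the three constructions has the largest $\nu_*$. $\square$
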